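# The information rate determines how many domains are needed for feature alignment in domain generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many domain generalization (DG) methods align features across the seen domains, often together with a reconstruction loss, and expect the alignment to persist on unseen domains. We determine how many seen domains this requires. Suppose that domains are drawn independently from an unknown law, and that each has density at most $\kappa$ with respect to the average domain. Suppose also that some encoder of information rate at most $B$ aligns all domains while meeting the reconstruction target. We prove that, in the worst case,

$$\Theta\Big(\frac{\kappa B}{\epsilon}\log\frac1\epsilon\Big)$$

seen domains are necessary and sufficient to reach discrepancy $\epsilon$ on unseen domains while approximately meeting that target. This holds for all $\kappa\ge2$, all small $\epsilon$ and all $B\ge4\log(1/\epsilon)$. The upper bound follows from an inequality that holds simultaneously for all encoders of bounded rate. It needs no latent-variable model and does not depend on the input dimension or the network size. The lower bound applies to every algorithm. As a consequence, the reconstruction-alignment trade-off can be learned from seen domains, and the information retained for reconstruction has a price measured in domains.

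## 1 Introduction

Domain generalization (DG) asks for a model that is trained on several seen domains and then works on domains that supplied no training data [2, 3]. A standard approach is to learn features whose distribution is the same in all seen domains [3, 4, 5].

Alignment can destroy useful information [6]. Nguyen, Lyu, Ishwar, Scheutz and Aeron [1] therefore combine it with a reconstruction loss. They study the smallest domain discrepancy compatible with a given reconstruction loss, and show that this function is non-increasing and convex. Their discrepancy involves the *unseen* domain, whereas training can only use *seen* domains. Like much of the literature, they treat the second quantity as a proxy for the first.

We determine when this proxy is valid. Two quantities govern the answer: the information rate $I(X;Z\mid Y)$ of the representation, and the overlap between domains. Their product plays the role that the VC dimension plays in ordinary learning.

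Our contributions are the following.

1. We bound the discrepancy on unseen domains in terms of the discrepancy and the rate on seen domains. The bound holds for every law on domains and is uniform over encoders **[Proposition 1]**.
2. We show that a rate-constrained learner approaches the reconstruction-alignment trade-off of the unseen domains **[Proposition 2]**.
3. We prove a lower bound for all learners that matches in the rate, the overlap and the accuracy, including the logarithm **[Proposition 3]**.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem, Section 5 states the main results, and Section 6 treats prediction and finite samples. Section 7 concludes. The appendices contain an example and the main proofs.

## 2 Related work

Limits of invariant representations for a *fixed* collection of domains are studied in [1, 6, 7]. Work on passing from seen to unseen domains falls into two branches.

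The first branch assumes a generative model with invariant and spurious latent variables. Under linear mixing, the number of domains needed by invariant risk minimization is linear in the spurious dimension [8, 9], and iterative feature matching needs only logarithmically many in a Gaussian model [10]. Ahuja *et al.* [11] analyze autoencoders with invariance constraints under polynomial mixing or conditions on supports. Such results allow extrapolation, but they depend on the model.

The second branch, to which this paper belongs, draws domains at random [2, 3]. The closest work is that of Deng *et al.* [12]. They analyze adversarial alignment for a finite family of domains and classes of bounded VC dimension, and they leave the inclusion of a decoder open. Dong *et al.* [13] bound generalization through the information that the trained parameters carry about the seen domains, which is a property of the training algorithm. Dwork *et al.* [14, 15] characterize the domains and samples needed to learn a classifier from a given hypothesis class. Information bottleneck penalties have been proposed for DG, with guarantees in structured models [16, 17]. To our knowledge, no earlier result bounds the number of domains by the rate alone, given the overlap, or shows such a bound to be optimal.

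Our proofs use several known ideas.

- Rademacher bounds of square-root order over relative-entropy balls appear in [18], and covers built from multiplicative updates appear in [19].
- Burstein, Iosevich and Krause [20] use entropic descent to obtain the sharp restricted isometry bound for flat orthogonal matrices. This is the closest technical antecedent of Appendix B. We claim no novelty for the descent, or for using one entropy budget across scales.
- Stopping each coordinate at a fixed relative precision follows [21, 22], and offset symmetrization follows [23].
- Our lower bound uses a planted form of the subspace obstruction of Błasiok *et al.* [24].

Rescaling an estimate for bounded linear forms would cost a factor $\kappa^2$. The new technical ingredient is a code for *square roots* of averages whose overhead is proportional to their total mass (Lemma 1). It gives the exact linear dependence on $\kappa$.

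## 3 Problem Formulation

### 3.1 Notations

The input space $\mathcal X$ and the representation space $\mathcal Z$ are standard Borel, and the label space $\mathcal Y$ is finite. Write $W=(X,Y)$ and $\mathcal W=\mathcal X\times\mathcal Y$. A domain $D$ specifies a distribution $P_D$ on $\mathcal W$.

The seen domains $D_1,\dots,D_M$ and all unseen domains are drawn independently from an unknown law $\Pi$. Let $\hat\Pi$ be the empirical law of the seen domains. We also use $\Pi$ and $\hat\Pi$ as averaging operators, so the pooled distributions are $\bar P=\Pi P_D$ and $\hat P=\hat\Pi P_D$.

An encoder $f$ is any Markov kernel from $\mathcal X$ to $\mathcal Z$. This includes deterministic maps. For a measure $\mu$ on $\mathcal W$, let $\mu^f$ be the induced measure of $(Y,Z)$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Problem formulation

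We seek an encoder $f$ and a decoder $\theta$ that solve

$$\min_{f,\theta}\ K(f)\qquad\text{subject to}\qquad R(f,\theta)\le\gamma. \tag{1}$$

Here $K$ and $R$ are the discrepancy and the reconstruction loss on unseen domains, defined in Section 4. As in [9, 10], the learner is given the distributions $P_{D_1},\dots,P_{D_M}$. This isolates the effect of having few domains. Finite samples are treated in Section 6.

## 4 Preliminary

### 4.1 Measure of domain discrepancy

The framework of [1] compares joint distributions of $(Y,Z)$ through a jointly convex divergence. We use the squared Hellinger distance $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. On finite measures, $d_H$ is a metric, it obeys data processing, and $d_H^2(\mu,\nu)\le\|\mu-\nu\|_1$. On probability measures, $\mathrm{TV}\le d_H$ and $d_H^2\le\mathrm{KL}$.

**Definition 1 [Domain discrepancy].** The discrepancies on unseen and seen domains are

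$$K(f)=\mathbb E_{D,D'\sim\Pi}\,d_H^2(P_D^f,P_{D'}^f),\qquad \hat K(f)=\frac1{M^2}\sum_{i,j=1}^M d_H^2(P_{D_i}^f,P_{D_j}^f).$$

Each is twice the variance of the Hilbert-space vector $\sqrt{dP_D^f}$, under $\Pi$ and $\hat\Pi$ respectively.

Let $(\mu_D)$ and $(\nu_D)$ be two families of finite measures, and let $D,D'$ be independent with any common law. For $0<\delta\le1$, the triangle inequality gives

$$\mathbb E\,d_H^2(\mu_D,\mu_{D'})\le(1+\delta)\,\mathbb E\,d_H^2(\nu_D,\nu_{D'})+\frac8\delta\,\mathbb E\,d_H^2(\mu_D,\nu_D). \tag{2}$$

### 4.2 Measure of reconstruction loss

Fix an output space $\mathcal A$ and a distortion $\ell:\mathcal W\times\mathcal A\to[0,1]$. A decoder is a measurable map $\theta:\mathcal Z\to\mathcal A$. Since $\ell$ may depend on the label, it can combine reconstruction error with classification error.

**Definition 2 [Reconstruction loss and rate].** With $W\sim\bar P$ and $Z\sim f(X)$, let

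$$R(f,\theta)=\mathbb E\,\ell(W,\theta(Z)),\qquad I(f)=I(X;Z\mid Y).$$

The quantities $\hat R$ and $\hat I$ are defined in the same way with $W\sim\hat P$.

The rate is at most $I(X;Z)$, and hence at most $\log|\mathcal Z|$.

**Definition 3 [Reconstruction-alignment function].** For a rate budget $B$,

$$T_B(\gamma)=\inf\{K(f):\ R(f,\theta)\le\gamma,\ I(f)\le B\},$$

where the infimum is over encoders and decoders. Thus $T_\infty(\gamma)$ is the value of (1).

### 4.3 Measure of overlap

**Definition 4 [Overlap].** For $\kappa\ge1$, let $h_D=\min\{\kappa,\,dP_D/d\bar P\}$, using a jointly measurable density of the absolutely continuous part of $P_D$. Put

$$\tau_D=1-\int h_D\,d\bar P,\qquad \tau(\kappa)=\Pi\tau_D.$$

We say that $\Pi$ has *$\kappa$-overlap* if $\tau(\kappa)=0$, that is, if $P_D\le\kappa\bar P$ almost surely.

Two domains may have disjoint supports even when $\kappa=2$, and both $p(x)$ and $p(y\mid x)$ may vary. If all domains have densities with respect to one $\sigma$-finite measure, then $\tau(\kappa)\to0$ as $\kappa\to\infty$.

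## 5 Main results

Throughout, $\kappa\ge1$, $B\ge1+\log|\mathcal Y|$, $0<\delta\le1$ and $0<\beta\le1/2$. Put

$$\rho=\frac{\kappa}{M}\Big[B\log\Big(e+\frac{M}{\kappa B}\Big)+\log\frac1\beta\Big],\qquad \eta=\sqrt{\frac{\kappa+\log(4/\beta)}{M}},\qquad A_\delta=\frac{\log(e/\delta)}{\delta}.$$

**Proposition 1 [Main result].** *For every $\Pi$, the following holds with probability at least $1-\beta$ over the seen domains. Every encoder with $\hat I(f)\le B$ satisfies*

$$K(f)\le(1+\delta)\hat K(f)+CA_\delta\big(\rho+\tau(\kappa)\big). \tag{3}$$

*Proof.* See Appendix B. ∎

The encoder may be chosen after seeing the domains, by any procedure and from any architecture. Both its rate and its discrepancy are measured on seen domains only. No such statement holds for generalization across *samples*, since a one-bit encoder can memorize a training set. Across domains, overlap forces the encoder to treat shared inputs in the same way, and the rate then limits overfitting.

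Proposition 1 suggests the empirical program

$$\min_{f,\theta}\ \hat K(f)\qquad\text{subject to}\qquad \hat R(f,\theta)\le\gamma+\eta,\quad \hat I(f)\le3B. \tag{4}$$

**Proposition 2.** *Suppose that $\Pi$ has $\kappa$-overlap, that the constraints defining $T_B(\gamma)$ are feasible, and that $M\ge\kappa\log(4/\beta)$. With probability at least $1-\beta$, program (4) is feasible, and every feasible pair whose objective is within $1/M$ of the infimum satisfies*

$$R(f,\theta)\le\gamma+2\eta,\qquad K(f)\le(1+\delta)\,T_B(\gamma)+CA_\delta\,\rho.$$

*Proof.* See Appendix C. ∎

We next show that no other method needs fewer domains, up to a constant factor.

**Definition 5 [Domain complexity].** A *task* consists of spaces $\mathcal X,\mathcal Y,\mathcal Z,\mathcal A$ with $1+\log|\mathcal Y|\le B$, a distortion $\ell$ and a level $\gamma$. A law $\Pi$ is *admissible* if it has $\kappa$-overlap and some pair $(f,\theta)$ satisfies

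$$K(f)=0,\qquad R(f,\theta)\le\gamma,\qquad I(f)\le B.$$

A learner *succeeds* if it outputs a pair with $K\le\epsilon$ and $R\le\gamma+1/8$. Its output may have any rate. Let $M^*(\kappa,B,\epsilon)$ be the least $M$ such that every task has a learner that succeeds with probability at least $1/2$, from $M$ seen domains, for every admissible $\Pi$.

**Proposition 3 [Main result].** *For all $\kappa\ge2$, $0<\epsilon\le2^{-16}$ and $B\ge4\log(1/\epsilon)$,*

$$\frac1C\cdot\frac{\kappa B}{\epsilon}\log\frac1\epsilon\ \le\ M^*(\kappa,B,\epsilon)\ \le\ C\,\frac{\kappa B}{\epsilon}\log\frac1\epsilon.$$

*The upper bound is attained by (4). The lower bound holds even if the learner knows $\bar P$.*

*Proof.* See Appendix D. ∎

Proposition 3 reveals a second trade-off between reconstruction and alignment. It is statistical, and it is present even when $T_B(\gamma)=0$.

Suppose first that $\ell$ is classification error alone. Replacing $Z$ by the predicted label preserves the loss, does not increase $K$, and leaves a rate of at most $\log|\mathcal Y|$. For a given overlap, the number of domains needed is then bounded independently of the input space.

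A reconstruction target can force a much larger rate. In the worst case, each additional nat costs order $(\kappa/\epsilon)\log(1/\epsilon)$ domains. Letting $B\to\infty$ shows that no fixed number of domains suffices for (1), even at $\kappa=2$. Appendix A exhibits the effect for squared Euclidean error, the distortion used in [1].

## 6 Practical Approach

The Lagrangian of (4) is an objective of the type used in [1], with one added term, a multiple of $\hat I(f)$. Using a finite code alphabet also enforces the rate constraint. We record two consequences for such methods. The first concerns prediction and the label information $I(Y;Z)$, which is the target quantity in [1].

**Corollary 1.** *Suppose that $\Pi$ has $\kappa$-overlap. With probability at least $1-\beta$, the following holds for every encoder $f$ and every $\alpha\in(0,1)$. Put $v=\sqrt{K(f)/\alpha}+\eta$. For all unseen domains outside a set of $\Pi$-measure at most $\alpha$:*

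1. *The error of every classifier built on $Z$ is within $v$ of its error under $\hat P$.*
2. *If $\mathcal Z$ is finite and $v\le1/2$, then $I(Y;Z)$ is within $2\big(v\log|\mathcal Y|+H_b(v)\big)$ of its value under $\hat P$, where $H_b$ is the binary entropy.*

*Proof.* Convexity gives $\Pi\,d_H^2(P_D^f,\bar P^f)\le K(f)$. By Markov's inequality and (14) below, $\mathrm{TV}(P_D^f,\hat P^f)\le v$ outside the stated set. This proves the first claim. By [25], a total variation change of at most $v\le1-1/|\mathcal Y|$ changes $H(Y\mid Z)$ by at most $v\log(|\mathcal Y|-1)+H_b(v)$. Apply this to $H(Y\mid Z)$ and to $H(Y)$. The case $|\mathcal Y|=1$ is trivial. ∎

The second consequence is that a larger model class can be paid for with more samples, without any additional domains.

**Corollary 2.** *Let $\mathcal F$ be a finite class of deterministic encoders, let $N=|\mathcal Y||\mathcal Z|<\infty$, and take $B=\log(eN)$. Let $\tilde K(f)$ be the plug-in estimate of $\hat K(f)$ from $n$ independent samples per seen domain. With probability at least $1-2\beta$, every $f\in\mathcal F$ satisfies*

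$$K(f)\le4\tilde K(f)+C\Big[\rho+\tau(\kappa)+\frac Nn+\frac{\log(|\mathcal F|/\beta)}{nM}\Big].$$

*Proof.* The empirical law $\tilde\mu$ of $n$ samples from a law $\mu$ on $N$ points satisfies $\mathbb E\exp\big(\frac n2\mathrm{KL}(\tilde\mu\|\mu)\big)\le2^{N-1}$ [26]. Multiply over the seen domains, apply Markov's inequality, and take a union bound over $\mathcal F$. With probability at least $1-\beta$, all $f\in\mathcal F$ satisfy

$$\frac1M\sum_i d_H^2(\tilde P_{D_i}^f,P_{D_i}^f)\le\frac2n\Big(N+\frac{\log(|\mathcal F|/\beta)}M\Big).$$

Now apply (2) and (3) with $\delta=1$. ∎

## 7 Conclusions

Alignment on seen domains transfers to unseen domains once their number is large compared with the product of the rate $B$ and the overlap parameter $\kappa$. In the worst case, no algorithm does better. This justifies the proxy used by alignment methods and explains why a reconstruction loss should be accompanied by control of the rate.

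The guarantees concern domains drawn from the same law as the seen ones. The parameter $\kappa$ can be large in applications, and by Proposition 3 avoiding that cost requires further assumptions. We have not shown that the dependence on $\delta$ is optimal when $T_B(\gamma)>0$, and we do not address the computational cost of (4).

## Appendix A. A shortage of domains is enough to create a trade-off

We first record an inequality that is also used in Appendix D. Let $Y$ be constant, and let $D=(E,b)$, where $b$ is a uniform sign independent of $E$. Suppose that $P_{E,b}=(1+b\chi_E)\mu_E$, where $\chi_E$ takes values $\pm1$ and has mean zero under the probability measure $\mu_E$.

Put $m_E(Z)=\mathbb E_{\mu_E}[\chi_E(X)\mid Z]$. Then $P_{E,b}^f$ has density $1+bm_E$ with respect to $\mu_E^f$. A variance is at least the expected conditional variance, and $(\sqrt{1+m}-\sqrt{1-m})^2\ge m^2$. Hence

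$$K(f)\ge\tfrac12\,\mathbb E\,d_H^2(P^f_{E,1},P^f_{E,-1})\ge\tfrac12\,\mathbb E\,m_E(Z)^2. \tag{5}$$

**Example A.1.** Let $\mathcal X=\{\pm1\}^n$ with $n$ even, let $\mathcal A=[-1,1]^n$, and let $\ell(x,\hat x)=\|x-\hat x\|^2/(4n)$. Choose a hidden set $S$ of $n/2$ coordinates uniformly at random. A domain is the uniform law conditioned on $x_j=b$, with $j\in S$ and $b=\pm1$ uniform. Then $\bar P$ is uniform and $\kappa=2$. Erasing the coordinates in $S$ gives $K=0$ and $R=1/8$.

For any encoder, put $e_j=\mathbb E_{\bar P}\big[\mathbb E[X_j\mid Z]^2\big]$. The conditional mean is the best decoder, so $4R\ge1-\frac1n\sum_je_j$. By (5), $K\ge\frac1n\sum_{j\in S}e_j$. Given $M\le n/4$ seen domains, every coordinate lies in $S$ with conditional probability at least $1/3$. Therefore every learner obeys

$$3\,\mathbb EK+4\,\mathbb ER\ge1.$$

A learner that matches the reconstruction loss $1/8$ thus has expected discrepancy at least $1/6$, although zero is attainable.

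## Appendix B. Proof of Proposition 1

Each value of $(Y,Z)$ determines a posterior on $\mathcal W$. The rate controls the average relative entropy of these posteriors, and the discrepancy is an average of variances associated with them. We prove a deviation inequality that is uniform over posteriors, and then average it.

In B.1–B.3, fix a probability measure $\pi$ on $\mathcal W$ and a number $0<\xi\le1/e$. Put $\Lambda=\log(1/\xi)\ge1$ and $t_s=2^{-s}$. The letter $q$ ranges over probability measures with $\mathrm{KL}(q\|\pi)<\infty$.

### B.1 A multiscale code

Fix measurable functions $\phi_1,\dots,\phi_M:\mathcal W\to[0,1]$, and write $a_i=\int\phi_i\,dq$. Order the pairs $(s,i)$, with $s\ge1$ and $1\le i\le M$, lexicographically.

**Lemma 1.** *One can assign to each $q$ integer symbols $j_{s,i}$, values $v_{s,i}$ and lengths $L_{s,i}\ge0$ with the following properties.*

1. *The numbers $v_{s,i}$ and $L_{s,i}$ depend only on the symbols up to and including position $(s,i)$, and $|v_{s,i}-\sqrt{a_i}|\le t_s$.*
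2. *Put $L_{\le s}=\sum_{r\le s}\sum_iL_{r,i}$. For each $s$, the sum of $e^{-L_{\le s}}$ over the distinct symbol strings through position $(s,M)$ is at most $1$.*
3. *The lengths satisfy*
$$\sum_{s,i}t_s^2L_{s,i}\le10\Lambda\Big(\mathrm{KL}(q\|\pi)+63\,\xi\sum_ia_i\Big).$$

*Proof.* We maintain a probability measure $p$, initially $\pi$, that is determined by the symbols produced so far. At position $(s,i)$, write $t=t_s$, $a=a_i$ and $b=\int\phi_i\,dp$.

The symbol is the integer $j$ of least absolute value for which $v=\sqrt b+jt$ satisfies $|v-\sqrt a|\le t$. We record this $v$. Define a probability distribution $w$ on the integers by

$$\omega=\min\Big\{1,\frac b{4t^2}\Big\}^2,\qquad w(0)=1-\xi\omega,\qquad w(j)=\xi\omega\,2^{-|j|-1}\quad(j\ne0),$$

and record the length $L=-\log w(j)$.

We then replace $p$ by the measure $p'$ with $dp'\propto e^{\lambda\phi_i}dp$, for a finite $\lambda$ specified below in terms of $b$, $t$ and $j$. Property 1 is immediate. Property 2 holds because $w$ is a probability distribution determined by the earlier symbols.

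Every $p$ is equivalent to $\pi$. Since $e^{\lambda\phi_i}\le1+(e^\lambda-1)\phi_i$,

$$\Delta:=\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p')\ge\lambda a-(e^\lambda-1)b. \tag{6}$$

Put $m=\min\{t^2,a^2/t^2\}$. We show that in each of three cases

$$t^2L\le10\Lambda(\Delta+21\xi m). \tag{7}$$

*Case 1: $j\ne0$.* Here $b>0$, because $b=0$ forces $a=0$ and $j=0$. Also $v$ lies strictly between $\sqrt b$ and $\sqrt a$, so $v>0$. Take $\lambda=\log(v^2/b)$, which has the sign of $a-v^2$. By (6) and the inequality $\log u\ge1-1/u$ at $u=v/\sqrt b$,

$$\Delta\ge v^2\log\frac{v^2}b-v^2+b\ge(v-\sqrt b)^2=j^2t^2.$$

If $b\ge t^2$, then $t^2\log(1/\omega)\le3t^2\le3\Delta$.

If $b<t^2$, then $j>0$ and $v\ge t$. The function $u\mapsto u\log(u/b)-u+b$ increases for $u\ge b$, so $t^2\log(t^2/b)\le\Delta+t^2\le2\Delta$. Hence $t^2\log(1/\omega)\le7\Delta$.

In both situations,

$$t^2L=t^2\big(\Lambda+\log(1/\omega)+(|j|+1)\log2\big)\le(\Lambda+9)\Delta,$$

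which gives (7).

*Case 2: $j=0$ and $b>4t^2$.* Take $\lambda=0$, so that $\Delta=0$. Here $a>t^2$ and $m=t^2$. Since $L\le2\xi$, (7) holds.

*Case 3: $j=0$ and $b\le4t^2$.* Here $a\le9t^2$, so $a^2/t^2\le81m$. Although the approximation is already accurate, we tilt downward with $\lambda=-\xi b/(4t^2)$. Using $1-e^{-u}\ge u/2$ on $[0,1]$ and $ab\le a^2+b^2/4$, inequality (6) gives

$$\Delta\ge\frac{\xi b}{4t^2}\Big(\frac b2-a\Big)\ge\frac{\xi b^2}{16t^2}-\frac{\xi a^2}{4t^2}\ge\xi\omega t^2-21\xi m.$$

Since $L\le2\xi\omega$, (7) follows.

Over any initial segment of positions, the terms $\Delta$ telescope to at most $\mathrm{KL}(q\|\pi)$. Two geometric series give $\sum_s\min\{t_s^2,a_i^2/t_s^2\}\le3a_i$. Summing (7) proves Property 3. ∎

### B.2 Chaining

For $c\in[0,1]$, put $F_i=\sqrt{a_i}-c$. Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs.

**Lemma 2.** *For $A=CA_\delta$ with $C$ large enough, the variable*

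$$S=\sup_{q,c}\Big\{\sum_i\sigma_iF_i^2-\sum_i\big(\delta F_i^2+A\Lambda\xi a_i\big)-A\big(\Lambda\,\mathrm{KL}(q\|\pi)+1\big)\Big\}$$

*satisfies $\Pr[S>A\log(1/\beta)]\le\beta$ for every $\beta\in(0,1)$. In particular, $\mathbb Ee^{S/(2A)}\le2$.*

*Proof.* Let $c_s$ be given by the first $s$ binary digits of $c$, so that $|c-c_s|\le t_s$. Define $U_{0,i}=0$ and $U_{s,i}=(|v_{s,i}-c_s|-2t_s)_+$ for $s\ge1$. For all $s\ge0$,

$$(|F_i|-4t_s)_+\le U_{s,i}\le|F_i|. \tag{8}$$

Let $s_i$ be the first $s$ with $U_{s,i}\ge16t_s/\delta$. It is finite unless $F_i=0$, in which case every $U_{s,i}$ vanishes. Put

$$d_{s,i}=(U_{s,i}^2-U_{s-1,i}^2)\,\mathbf 1\{s\le s_i\}.$$

The vector $d_s$ is determined by $c_s$ and the symbols through position $(s,M)$.

If $F_i\ne0$, then (8) gives $F_i^2-U_{s_i,i}^2\le8t_{s_i}|F_i|$ and $t_{s_i}\le\delta|F_i|/16$. Hence, for every $i$,

$$0\le F_i^2-\sum_sd_{s,i}\le\tfrac\delta2F_i^2. \tag{9}$$

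Again by (8), $|d_{s,i}|\le\min\{F_i^2,16t_s|F_i|\}$. If $d_{s,i}\neq0$, then $s-1<s_i$, so $|F_i|\le U_{s-1,i}+8t_s\le40t_s/\delta$. We use the bound $F_i^2$ at the scales $t_s\ge|F_i|$. We use the bound $16t_s|F_i|$ at the $O(\log(e/\delta))$ scales with $\delta|F_i|/40\le t_s<|F_i|$. This gives, for an absolute constant $C_1$,

$$\sum_s\frac{d_{s,i}^2}{t_s^2}\le C_1\log(e/\delta)\,F_i^2. \tag{10}$$

For a fixed vector $d$ and any $\lambda'>0$, we have $\mathbb E\exp\big(\lambda'\langle\sigma,d\rangle-\lambda'^2\|d\|^2/2\big)\le1$. Apply Markov's inequality with $\lambda'=\lambda/t_s^2$, where $\lambda=\delta/(C_1\log(e/\delta))$. For each $s$, each symbol string and each of the $2^s$ values of $c_s$, allow failure probability $\beta\,4^{-s}e^{-L_{\le s}}$. By Property 2 these probabilities sum to at most $\beta$.

Outside the failure event, for all $q$, $c$ and $s$,

$$\langle\sigma,d_s\rangle\le\frac{\lambda\|d_s\|^2}{2t_s^2}+\frac{t_s^2}\lambda\Big(L_{\le s}+s\log4+\log\frac1\beta\Big).$$

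Sum over $s$, using (9), (10) and the identity $\sum_st_s^2L_{\le s}=\frac43\sum_{s,i}t_s^2L_{s,i}$. We obtain

$$\sum_i\sigma_iF_i^2\le\delta\sum_iF_i^2+\frac C\lambda\Big(\sum_{s,i}t_s^2L_{s,i}+1+\log\frac1\beta\Big).$$

Property 3 now gives the tail bound, and integrating the tail gives the moment bound. ∎

### B.3 Symmetrization

Let $\phi_D:\mathcal W\to[0,1]$ be jointly measurable. Write $a_D=\int\phi_D\,dq$ and $F_D=\sqrt{a_D}-c$.

**Lemma 3.** *With probability at least $1-\beta$, for all $q$ and all $c\in[0,1]$,*

$$(1-\delta)\,\Pi F^2\le(1+\delta)\,\hat\Pi F^2+A\Lambda\xi\,(\Pi a+\hat\Pi a)+\frac AM\Big(2\Lambda\,\mathrm{KL}(q\|\pi)+2+4\log\frac2\beta\Big).$$

*Proof.* Put $\psi_D=\delta F_D^2+A\Lambda\xi a_D$ and

$$\Gamma=\sup_{q,c}\Big\{M(\Pi-\hat\Pi)F^2-M(\Pi+\hat\Pi)\psi-2A\big(\Lambda\,\mathrm{KL}(q\|\pi)+1\big)\Big\}.$$

The expressions in $S$ and $\Gamma$ are continuous in $(dq/d\pi,\mathrm{KL}(q\|\pi),c)$, which ranges over a subset of the separable space $L^1(\pi)\times\mathbb R^2$. Both suprema are therefore measurable.

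By Jensen's inequality, $\mathbb Ee^{\Gamma/(4A)}$ can only increase if $\Pi$ is replaced by the empirical law of an independent sample $D_1',\dots,D_M'$. Exchange $D_i$ and $D_i'$ independently at random for each $i$. This preserves the joint law and the $\psi$ terms, and it multiplies $F_{D_i'}^2-F_{D_i}^2$ by a uniform sign $\sigma_i$.

The resulting supremum is at most $S+S'$, where $S$ and $S'$ are the variables of Lemma 2 for the two samples, with signs $-\sigma$ and $\sigma$. By Cauchy–Schwarz, $\mathbb Ee^{\Gamma/(4A)}\le2$. Thus $\Gamma\le4A\log(2/\beta)$ with probability at least $1-\beta$. ∎

### B.4 From posteriors to encoders

It suffices to treat $\delta\le1/10$ and to prove (3) with $1+10\delta$ in place of $1+\delta$. Take

$$\pi=\bar P,\qquad \phi_D=h_D/\kappa,\qquad \xi=\big(e+M/(\kappa B)\big)^{-1}\le\kappa B/M.$$

Write $Q_D=h_D\bar P\le P_D$ and $\tau=\tau(\kappa)$.

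We use the following Chernoff bound. If $\zeta_D\in[0,b]$ and $0<\delta'\le1$, then with probability at least $1-\beta$,

$$\hat\Pi\zeta\le(1+\delta')\,\Pi\zeta+\frac{b\log(1/\beta)}{\delta'M}. \tag{11}$$

It follows from $\Pi e^{\delta'\zeta/b}\le\exp\big((\delta'+\delta'^2)\Pi\zeta/b\big)$.

*Step 1: the seen domains cover most of the space.* Let $G=\{w:\hat\Pi h(w)\ge1/4\}$. We have $\Pi h\le1$ almost everywhere and $\int(1-\Pi h)\,d\bar P=\tau$. Hence $\bar P(\Pi h<1/2)\le2\tau$.

If $\Pi h(w)\ge1/2$, the lower-tail Chernoff bound gives $\Pr[w\notin G]\le e^{-M/(16\kappa)}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\beta/3$,

$$\bar P(G^c)\le2\tau+\min\Big\{1,\frac3\beta e^{-M/(16\kappa)}\Big\}\le2\tau+\frac{16\kappa}M\Big(1+\log\frac3\beta\Big).$$

The last step uses $\min\{1,e^{u-v}\}\le(1+u)/v$ for $u\ge0$ and $v>0$.

Intersect this event with the event (11) for $\zeta=\tau_D$, $\delta'=1$, and with the event of Lemma 3, each at level $\beta/3$. The intersection has probability at least $1-\beta$ and does not depend on any encoder. On it,

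$$\bar P(G^c)+\hat\Pi\tau_D\le C(\tau+\rho). \tag{12}$$

Fix seen domains in this event, and fix any $f$ with $\hat I(f)\le B$.

*Step 2: transferring the rate.* Let $\nu_y$ be the law of $Z$ given $Y=y$ under $\hat P^f$, chosen arbitrarily if $y$ has probability zero. Define an auxiliary kernel on $\mathcal W$ by $f'(x,y)=f(x)$ on $G$ and $f'(x,y)=\nu_y$ on $G^c$.

Let $W\sim\bar P$, $Z\sim f'(W)$ and $U=(Y,Z)$. Since $\mathbf 1_G\bar P\le4\hat P$, the variational formula for mutual information gives

$$I(W;Z\mid Y)\le\int_G\mathrm{KL}(f(x)\|\nu_y)\,d\bar P\le4\hat I(f).$$

Let $q_u$ be the law of $W$ given $U=u$. Then

$$\mathbb E\,\mathrm{KL}(q_U\|\bar P)=I(W;U)=H(Y)+I(W;Z\mid Y)\le5B.$$

*Step 3: averaging Lemma 3.* By Bayes' rule, $g_D(u)=\int h_D\,dq_u$ is the density of $Q_D^{f'}$ with respect to the law of $U$. In particular, $\mathbb E\,g_D(U)\le1$ for each $D$. The discrepancies of the family $(Q_D^{f'})$ under $\Pi$ and $\hat\Pi$ are

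$$K^\circ=2\,\mathbb E\,\mathrm{Var}_\Pi\sqrt{g_D(U)},\qquad \hat K^\circ=2\,\mathbb E\,\mathrm{Var}_{\hat\Pi}\sqrt{g_D(U)}.$$

For almost every $u$, apply Lemma 3 with $q=q_u$, so that $a_D=g_D(u)/\kappa$, and with $c=\hat\Pi\sqrt a$. Then $\kappa\hat\Pi F^2=\mathrm{Var}_{\hat\Pi}\sqrt g$ and $\kappa\Pi F^2\ge\mathrm{Var}_\Pi\sqrt g$. Multiply by $2\kappa$ and average over $U$:

$$(1-\delta)K^\circ\le(1+\delta)\hat K^\circ+4A\Lambda\xi+\frac{2A\kappa}M\Big(10\Lambda B+2+4\log\frac6\beta\Big)\le(1+\delta)\hat K^\circ+CA_\delta\rho. \tag{13}$$

*Step 4: returning to $f$.* For every domain,

$$d_H^2(P_D^f,Q_D^{f'})\le\|P_D^f-Q_D^f\|_1+\|Q_D^f-Q_D^{f'}\|_1\le\tau_D+2Q_D(G^c).$$

We have $\Pi Q_D(G^c)\le\bar P(G^c)$. By the definition of $G$, we also have $\hat\Pi Q_D(G^c)\le\bar P(G^c)/4$. By (12), the right-hand side therefore has mean at most $C(\tau+\rho)$ under both $\Pi$ and $\hat\Pi$. Now (2) gives

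$$K(f)\le(1+\delta)K^\circ+\frac C\delta(\tau+\rho),\qquad \hat K^\circ\le(1+\delta)\hat K(f)+\frac C\delta(\tau+\rho).$$

Combine these inequalities with (13). Since $(1+\delta)^3/(1-\delta)\le1+10\delta$ for $\delta\le1/10$, the proof is complete. ∎

## Appendix C. Proof of Proposition 2

Fix a pair $(f^*,\theta^*)$ that is feasible for $T_B(\gamma)$ and has $K(f^*)\le T_B(\gamma)+1/M$. Each of the following four events has probability at least $1-\beta/4$.

**(i)** Under $\kappa$-overlap, $\mathrm{Var}_\Pi h_D(w)\le\kappa$ for almost every $w$, so $\mathbb E\,\mathrm{TV}(\hat P,\bar P)\le\frac12\sqrt{\kappa/M}$. Changing one domain changes this distance by at most $1/M$. McDiarmid's inequality gives

$$\mathrm{TV}(\hat P,\bar P)\le\frac12\sqrt{\frac\kappa M}+\sqrt{\frac{\log(4/\beta)}{2M}}\le\eta. \tag{14}$$

On this event, $|R-\hat R|\le\eta$ for every pair $(f,\theta)$.

**(ii)** Let $\nu_y$ be the law of $Z$ given $Y=y$ under $\bar P^{f^*}$, and put $\zeta_D=\int\mathrm{KL}(f^*(x)\|\nu_y)\,dP_D$. Then $\Pi\zeta=I(f^*)\le B$, $\zeta_D\le\kappa B$ and $\hat I(f^*)\le\hat\Pi\zeta$. By (11) with $\delta'=1$ and the assumption on $M$, we get $\hat I(f^*)\le3B$.

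**(iii)** Let $g_D=dP_D^{f^*}/d\bar P^{f^*}$, and put $\zeta_D=2\|\sqrt{g_D}-\Pi\sqrt g\|^2$, with the norm of $L^2(\bar P^{f^*})$. Then $\zeta_D\le4$, $\Pi\zeta=K(f^*)$ and $\hat K(f^*)\le\hat\Pi\zeta$. By (11),

$$\hat K(f^*)\le(1+\delta)K(f^*)+\frac{4\log(4/\beta)}{\delta M}.$$

**(iv)** The conclusion of Proposition 1 holds with budget $3B$ and level $\beta/4$. These substitutions change $\rho$ by at most a constant factor.

On the intersection of the four events, $(f^*,\theta^*)$ is feasible for (4). Every pair as in the statement then has $R\le\gamma+2\eta$ and

$$K(f)\le(1+\delta)\big(\hat K(f^*)+1/M\big)+CA_\delta\rho\le(1+\delta)^2\,T_B(\gamma)+CA_\delta\rho.$$

Replacing $\delta$ by $\delta/3$ completes the proof. ∎

## Appendix D. Proof of Proposition 3

### Upper bound

For an admissible $\Pi$, we have $T_B(\gamma)=0$. Apply Proposition 2 with $\delta=1$, $\beta=1/2$ and $M=\lceil C_0\kappa B\epsilon^{-1}\log(1/\epsilon)\rceil$. For a large absolute constant $C_0$, it gives $K(f)\le C\rho\le\epsilon$ and $2\eta\le1/8$.

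### Lower bound

Let $J=\lfloor\kappa/2\rfloor$ and $n=\lfloor B/\log2\rfloor$. Let $k=2^r$ be the largest power of two with $k\le1/(128\epsilon)$. The hypotheses imply

$$J\ge\frac\kappa4,\qquad k>\frac1{256\epsilon},\qquad r\ge\frac12\log\frac1\epsilon,\qquad n\ge\max\{B,\,4r+2,\,16\}. \tag{15}$$

*The task.* Let $\mathcal X=\{1,\dots,J\}\times\mathbb F_2^n$, and let $Y$ be constant. Let $\mathcal Z=\mathcal A$ consist of the tuples $(S_1,\dots,S_J)$ of $k$-element subsets of $\mathbb F_2^n$. The distortion at input $(j,x)$ is $\mathbf 1\{x\notin S_j\}$, and $\gamma=0$.

*The domains.* Choose independent, uniformly random $r$-dimensional subspaces $V_1,\dots,V_J$ of $\mathbb F_2^n$. The law $\Pi_V$ draws $j$ uniformly, then $d$ uniformly from $\mathbb F_2^n\setminus V_j^\perp$, and then a uniform sign $b$. The domain $(j,d,b)$ is the uniform distribution on

$$\{j\}\times\{x:(-1)^{d\cdot x}=b\}.$$

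For every $V$, the pooled law $\bar P$ is uniform, and each domain has density at most $2J\le\kappa$.

*Admissibility.* On input $(j,x)$, let the encoder output $S_j=x+V_j$ and, for each $l\ne j$, an independent uniform coset of $V_l$. Since $d\notin V_j^\perp$, the character $(-1)^{d\cdot x}$ is balanced on every coset of $V_j$. In every domain, the output is therefore uniform on tuples of cosets. Thus $K=0$. The identity decoder gives $R=0$, and the rate is $(n-r)\log2\le B$.

*Step 1: a successful output reveals the subspaces.* Fix $V$ and any pair $(f,\theta)$. Draw $(j,x)$ uniformly and $Z\sim f(j,x)$. Let $q$ be the conditional law of $x$ given $(j,Z)$, and let $S$ be the $j$th set of $\theta(Z)$. Write $\hat q(d)=\sum_xq(x)(-1)^{d\cdot x}$.

Let $q_0$ be obtained by averaging $q$ over each coset of $V_j$. Its Fourier transform equals $\hat q$ on $V_j^\perp$ and vanishes elsewhere. By (5) with $E=(j,d)$, and by Parseval's identity,

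$$K(f)\ge\frac12\,\mathbb E\Big[2^{-n}\sum_{d\notin V_j^\perp}\hat q(d)^2\Big]=\frac12\,\mathbb E\,\|q-q_0\|_2^2.$$

Say that a set *exposes* a subspace if it contains more than half of one of its cosets. If $S$ does not expose $V_j$, then $q_0(S)\le1/2$. In all cases, Cauchy–Schwarz gives $q(S)\le q_0(S)+\sqrt k\,\|q-q_0\|_2$.

Let $p$ be the probability, over $(j,Z)$, that $S$ exposes $V_j$. Then

$$1-R(f,\theta)=\mathbb E\,q(S)\le\frac12+\frac p2+\sqrt{2kK(f)}.$$

A successful pair has $R\le1/8$ and $K\le1/(128k)$, so it has $p\ge1/2$. Hence a learner that succeeds with probability at least $1/2$ for every $V$ must satisfy

$$\mathbb E\,p\ge\frac14, \tag{16}$$

where the expectation is over $V$, the seen domains and the learner's randomness.

*Step 2: a set exposes few subspaces.* More than half of a coset cannot lie in a proper affine subspace of that coset. So if $S$ exposes a subspace, the relevant coset is the affine span of $r+1$ points of $S$. A fixed $k$-set therefore exposes at most $k^{r+1}$ subspaces of dimension $r$. There are at least $2^{r(n-r)}$ such subspaces, so the exposed fraction is at most

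$$2^{-r(n-2r-1)}\le2^{-rn/2}.$$

*Step 3: a domain carries little information.* Fix $j$. Let $\Pi^\circ$ agree with $\Pi_V$, except that in block $j$ the vector $d$ is uniform on all of $\mathbb F_2^n$. This law on triples does not depend on $V_j$, and

$$\mathrm{KL}(\Pi_V\|\Pi^\circ)=\frac1J\log\frac1{1-1/k}\le\frac2{Jk}.$$

Since the subspaces are independent,

$$I(V_j;D_1,\dots,D_M)\le I\big(V_j;D_1,\dots,D_M\mid(V_l)_{l\ne j}\big)\le\frac{2M}{Jk}.$$

For fixed $j$, the set $S$ is obtained by running the learner and applying its output to $(j,x)$ with $x$ uniform. This is a channel from the seen domains that does not depend on $V$. By data processing, Step 2 and Fano's inequality for list decoding, averaged over $j$,

$$\mathbb E\,p\le\frac{2M/(Jk)+\log2}{(rn/2)\log2}.$$

If $M\le Jkrn/50$, the right-hand side is at most $0.116+2/(rn)<1/4$, which contradicts (16). Hence $M^*>Jkrn/50$, and (15) gives

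$$M^*(\kappa,B,\epsilon)\ge\frac1{102400}\cdot\frac{\kappa B}\epsilon\log\frac1\epsilon.$$

This completes the proof. ∎
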